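\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ch}{\widehat{C}}
\DeclareMathOperator{\conv}{conv}

\title{The Price of Determinism in Full Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic training makes a conformal prediction set depend on a random seed and on the order of the data. Removing this dependence by majority vote can double both the miscoverage and the size of the set. We determine how much of this loss is necessary, for $N$ training points, coverage under every exchangeable distribution, and a level $\alpha$ that is a multiple of $1/(N+1)$. If size means volume and the shape is unrestricted, none is necessary. Every valid stochastic predictor can be replaced by a full conformal predictor with a deterministic, permutation invariant score whose volume, on every dataset, is at most the average volume of the original. With $K$ labels and distinct inputs, the expected size need only grow by $2(K-1)/(N+1)$. If the sets must be convex subsets of $[0,1]^d$, a loss is unavoidable, and for $\alpha\ge 2/(N+1)$ we find the exact worst-case trade-off between volume and coverage. Whatever constant factor of extra volume is allowed, the miscoverage can be forced arbitrarily close to $\min\{1,(d+1)\alpha\}$ or above, even on i.i.d.\ data. These are existence results, and we do not give efficient algorithms.
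\end{abstract}

\section{Full conformal prediction}

We observe training data and a new input,
\[
D=\big((x_1,y_1),\dots,(x_N,y_N)\big)\in\Z^N,\qquad x\in\X,\qquad \Z=\X\times\Y,
\]
and we must report a set of candidates for the label of $x$. The size of a set is measured by a $\sigma$-finite measure $\mu$ on $\Y$, such as volume or cardinality. Spaces are standard Borel and maps are Borel. We write $n=N+1$ and $[n]=\{1,\dots,n\}$, and $z_{-i}$ is the tuple $z$ without its $i$th entry.

A \emph{deterministic score} is a real function $t(D,z)$ that is unchanged when $D$ is reordered. To examine a candidate $y$, full conformal prediction appends $z_n=(x,y)$ to $D$, computes $s_i=t(z_{-i},z_i)$ for each $i\in[n]$, and returns
\begin{equation}\label{eq:conformal}
C^t_k(D,x)=\big\{y:\ \#\{i\in[n]: s_i\ge s_n\}>k\big\},\qquad k\in[N].
\end{equation}
This set is \emph{valid at level $\alpha=k/n$}: it misses the true label with probability at most $\alpha$ under every exchangeable distribution of the $n$ data points \citep{vovk}.

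Many procedures in use are not of this form. Split conformal prediction depends on the split, a neural network depends on its initialization and mini-batches, and a generative model may be sampled at inference time. \citet{source} gives conditions under which full conformal prediction stays valid with such randomness. We ask whether the randomness achieves anything that \eqref{eq:conformal} cannot.

The answer depends on the shape required of the set. For convex sets, a seed can be indispensable (Theorem~\ref{thm:convex}). For unrestricted sets, it is worth little when labels are finite and inputs are distinct (Theorem~\ref{thm:finite}), and nothing when $\mu$ has no atoms (Theorem~\ref{thm:main}).

\section{Stochasticity}

\begin{definition}
A \emph{stochastic predictor} is a set $\Ch(D,x;\omega)\subseteq\Y$, where the seed $\omega$ is independent of the data and the event $y\in\Ch(D,x;\omega)$ is jointly measurable. It may depend on the order of $D$. A \emph{deterministic predictor} depends neither on a seed nor on the order of $D$.
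\end{definition}

We count dependence on the order as stochastic because the order of exchangeable data is itself a random permutation. We use only levels $\alpha=k/n$ because the worst-case miscoverage of a deterministic predictor is always a multiple of $1/n$, by Lemma~\ref{lem:valid} below.

Let $D_\sigma$ be a uniformly random reordering of $D$. The \emph{miss probability} and the \emph{average size} of $\Ch$ are
\[
q\big(D,(x,y)\big)=\PP_{\sigma,\omega}\big(y\notin\Ch(D_\sigma,x;\omega)\big),
\qquad
m(D,x)=\E_{\sigma,\omega}\,\mu\big(\Ch(D_\sigma,x;\omega)\big).
\]
By Fubini's theorem, $m(D,x)=\int(1-q(D,(x,y)))\,d\mu(y)$.

\begin{lemma}\label{lem:valid}
A predictor is valid at level $k/n$ if and only if $\sum_{i=1}^n q(z_{-i},z_i)\le k$ for every $z\in\Z^n$.
\end{lemma}

\citet{source} proves validity of \eqref{eq:conformal} for random score vectors that are \emph{permutation equivariant in joint distribution}, meaning that permuting $z$ permutes the law of $(s_1,\dots,s_n)$ in the same way. This condition covers every valid predictor.

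\begin{proposition}\label{prop:universal}
If $\Ch$ is valid at level $k/n$, then $\Ch(D_\sigma,x;\omega)$ is the set \eqref{eq:conformal} of a random score vector that is permutation equivariant in joint distribution.
\end{proposition}

Both facts are proved in Appendix~\ref{app:rank}. Comparing stochastic and deterministic scores therefore comes down to the following question.
\begin{quote}
\emph{How much coverage or size must be given up to replace a valid stochastic predictor by a deterministic one?}
\end{quote}

\subsection{Prior Works}

\paragraph{Universality}
Valid deterministic predictors are full conformal predictors \citep{vovk,abb}, and \citet{tbr} revisit this fact through hypothesis testing. It describes the deterministic class, but does not say whether that class can match a stochastic predictor.

\paragraph{Voting}
The standard way to merge runs is to vote \citep{cherubin,solari,gasparin}. By Markov's inequality, the set $\{y:q(D,(x,y))\le\theta\}$ has miscoverage at most $\alpha/\theta$ and size at most $m/(1-\theta)$. Majority vote thus guarantees $2\alpha$ and $2m$. Theorem~\ref{thm:main} obtains $\alpha$ and $m$ for atomless $\mu$. Theorem~\ref{thm:convex} shows that, for convex sets, no deterministic predictor improves on the convex hull of a vote in the worst case.

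\paragraph{Purification and Rounding}
Removing randomization by means of an atomless measure goes back to \citet{dww}. \citet{gkrs} replace a function with values in $[0,1]$ by an indicator with the same marginals, where equality holds almost everywhere. We prove a version that holds on every axis-parallel line, which a guarantee for every dataset requires. For discrete labels, the flow argument in Theorem~\ref{thm:finite}(a) is the one used for one-inclusion graphs \citep{hlw,asilis} and for derandomizing auctions \citep{auctions}. The other parts of that theorem use the methods of \citet{beckfiala} and \citet{lll}. \citet{noarov} recently removed randomization from multicalibration.

\paragraph{Separations}
\citet{raman} separate randomized from deterministic online learners under set-valued feedback, with the Helly number controlling the gap. Their adversary chooses the data sequentially, whereas our lower bound uses i.i.d.\ data. Its main tool is the partite construction of \citet{nr}.

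\section{Why do convex sets need a seed?}

Consider $d+1$ small clusters of labels near the vertices of a simplex in $\mathbb{R}^d$. A convex set of tiny volume can cover any $d$ of them, but not all. Suppose the training data reveal only that the new label lies in one of these clusters. A stochastic predictor drops a random cluster and errs with probability $1/(d+1)$. A deterministic predictor must commit to a cluster, and it may be the wrong one.

This observation is not yet a lower bound. The predictor could hash the training data to imitate a seed. It could also coordinate its $n$ leave-one-out decisions so that few of them fail together, which is how Theorems~\ref{thm:finite} and~\ref{thm:main} work. The next theorem shows that, for convex sets, no such device helps in the worst case.

\begin{theorem}\label{thm:convex}
Let $\Y=[0,1]^d$ with Lebesgue measure, $\alpha=k/n$, and $L>1$. Put
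\[
\theta=\frac{1-1/L}{d+1},\qquad \beta=\min\Big\{1,\ \frac{\lceil k/\theta\rceil-1}{n}\Big\}.
\]
All predictors below return convex sets.
\begin{enumerate}
\item[(a)] If $\Ch$ is valid at level $\alpha$, then the deterministic predictor\footnote{Its graph is analytic and hence universally measurable, which we allow here.}
$C(D,x)=\conv\{y:q(D,(x,y))\le\theta\}$
is valid at level $\beta$ and satisfies
\begin{equation}\label{eq:budget}
\mu(C(D,x))\le L\,m(D,x)\quad\text{for all }(D,x).
\end{equation}
\item[(b)] Let $k\ge2$ and $\varepsilon>0$. There are a finite $\X$ and a predictor $\Ch$, valid at level $\alpha$, such that every deterministic $C$ satisfying \eqref{eq:budget} has miscoverage at least $\beta-\varepsilon$ under some i.i.d.\ distribution.
\item[(c)] Let $k\ge2$ and $\varepsilon>0$. There are a finite $\X$ and a predictor $\Ch$, valid at level $\alpha$ and with a seed uniform on $d+1$ values, such that every deterministic $C$ satisfies, under some i.i.d.\ distribution,
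\[
\E\,\mu(C)>L\,\E\,\mu(\Ch)\qquad\text{or}\qquad \PP(Y_n\notin C)\ge\min\{1,(d+1)\alpha\}-\varepsilon .
\]
\end{enumerate}
\end{theorem}

For $k\ge 2$, parts (a) and (b) identify $\beta$ as the exact worst case. It equals $1$ for $L$ close to $1$, and it equals $\min\{1,(d+1)\alpha\}$ for all large $L$. Part (c) shows that the factor $d+1$ remains when volume is compared only in expectation. Thus a single coin flip can halve the miscoverage of a prediction interval. At $\alpha=0.1$ and $d\ge9$, a deterministic convex predictor of comparable volume may have almost no coverage.

The proof is in Appendix~\ref{app:convex}. We attach lists of candidate clusters to a large family of datasets. By a Ramsey argument, every deterministic predictor meets a subfamily on which its decisions depend only on coarse information. Inside that subfamily we choose a distribution that puts the true label in the dropped cluster. The construction depends on $N$ and uses an enormous number of distinct labels.

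\section{Derandomization with discrete labels}

We now let $\mu$ be counting measure. Call a distribution \emph{regular} if it is exchangeable and its $n$ inputs are almost surely distinct. Call $\Ch_1\supseteq\dots\supseteq\Ch_N$ a \emph{valid family} if each $\Ch_k$ is valid at level $k/n$, and write $q_k$ and $m_k$ for the miss probability and average size of $\Ch_k$. Any valid p-value gives a valid family. So does a single predictor valid at level $k/n$: use $\Y$ at smaller levels, and repeat the predictor at larger ones.

\begin{theorem}\label{thm:finite}
Let $\Ch_1\supseteq\dots\supseteq\Ch_N$ be a valid family. In (a), $\Y$ is countable. In (b)--(d), $|\Y|=K$ with $2\le K<\infty$.
\begin{enumerate}
\item[(a)] For each $k$, there is a deterministic score $t$ with $|C^t_k(D,x)|\le\lceil m_k(D,x)\rceil$ whenever the $n$ inputs are distinct.
\item[(b)] For each $k$, there is a deterministic score $t$ such that, under every regular distribution,
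\[
\E|C^t_k|\le\E|\Ch_k|+\frac{2(K-1)}{n}.
\]
\item[(c)] Let $\lambda=\log(en^3K^2)$. There is one deterministic score $t$ such that, for all $k$ and under every regular distribution,
\[
\E|C^t_k|\le\E|\Ch_k|+\sqrt{\frac{2\lambda\,\E|\Ch_k|}{n}}+\frac{\lambda}{n}.
\]
\item[(d)] For each $k$, there is a deterministic predictor whose output at $(D,x)$ is always a possible value of $\Ch_k(D_\sigma,x;\omega)$, and whose miscoverage under every regular distribution is at most $k/n+\sqrt{\log(enK)/(2n)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:finite}. Parts (a)--(c) lose no coverage, since their sets have the form \eqref{eq:conformal}. Part (d) preserves any restriction on shape, at a vanishing cost in coverage when $\log K=o(n)$.

Distinct inputs are needed. Suppose there are no covariates, the labels are fair coins, and $\alpha<1/2$ is fixed. Returning both labels with probability $1-\alpha$, and none otherwise, has size $2(1-\alpha)$. By Lemma~\ref{lem:valid}, a valid deterministic predictor must include every label that occurs at least $k$ times in $D$. Its expected size therefore tends to $2$.

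\section{Lossless Derandomization: Same Coverage \& No Larger Volume}

When $\mu$ has no atoms, there is no rounding loss and no restriction on the inputs.

\begin{theorem}\label{thm:main}
Let $\mu$ be atomless, for example Lebesgue measure on $\mathbb{R}^d$. For every valid family $\Ch_1\supseteq\dots\supseteq\Ch_N$, there is a deterministic score $t$ such that
\[
\mu\big(C^t_k(D,x)\big)\le m_k(D,x)
\]
for every $k\in[N]$, every training set $D$, and every input $x$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, has two steps. First, validity lets us attach to each $z\in\Z^n$ a random ranking of its entries. Entry $i$ is among the $k$ least conforming with probability at least $q_k(z_{-i},z_i)$. Second, we replace this random ranking by a deterministic one. Along every line obtained by varying one label, each ranking is used on a set of exactly its expected measure. The size of a prediction set is an integral along such lines, so it does not increase.

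Jensen's inequality turns the theorem into a Rao--Blackwell statement.

\begin{corollary}\label{cor:rb}
In the setting of Theorem~\ref{thm:main}, $\E\,\psi(\mu(C^t_k))\le\E\,\psi(\mu(\Ch_k))$ for every $k$, every exchangeable distribution, and every convex nondecreasing $\psi$.
\end{corollary}

Deterministic full conformal predictors thus form an essentially complete class for these losses. For example, split conformal prediction with any learner has a deterministic counterpart with the same coverage guarantee. On every dataset, its total length is at most the average length over all splits and training seeds.

The sets in Theorem~\ref{thm:main} can be highly fragmented. By Theorem~\ref{thm:convex}, they cannot in general be made convex, even when the original sets are.

\section{Conclusion}

At levels $k/n$ and under exchangeable validity, a stochastic score cannot reduce the expected volume of unrestricted prediction sets. With finitely many labels and distinct inputs, it can save at most $2(K-1)/n$ labels on average. For convex sets in dimension $d$ and $k\ge2$, it can reduce miscoverage from $\min\{1,(d+1)\alpha\}$ to $\alpha$, and the convex hull of a vote is then an optimal deterministic substitute in the worst case.

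We do not know whether the lossless replacement can be computed efficiently, or how few labels suffice for the convex lower bound.

\appendix

\section{Validity \& random rankings}\label{app:rank}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
For exchangeable $Z$, the miscoverage equals
\[
\E\,q(Z_{-n},Z_n)=\frac1n\,\E\sum_{i=1}^n q(Z_{-i},Z_i).
\]
This proves sufficiency. For necessity, let $Z$ be a uniformly random reordering of a fixed $z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
Given $z$, place half-open intervals of lengths $q(z_{-i},z_i)$ end to end in a uniformly random order. Mark $i$ if its interval meets $U+\mathbb{Z}$, where $U$ is uniform on $[0,1)$. Then $i$ is marked with probability $q(z_{-i},z_i)$, at most $k$ indices are marked by Lemma~\ref{lem:valid}, and the law of the marks is equivariant.

Set $s_n=\mathbf{1}\{y_n\notin\Ch(D_\sigma,x_n;\omega)\}$, which has the law of the last mark. Draw $s_1,\dots,s_N$ from the conditional law of the other marks, given that the last mark equals $s_n$. If $s_n=1$, the count in \eqref{eq:conformal} is at most $k$. If $s_n=0$, it is $n$. Hence the two sets agree.
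\end{proof}

A \emph{ranking} is a permutation $\rho=(\rho_1,\dots,\rho_n)$ of $[n]$, with rank $1$ for the least conforming entry.

\begin{lemma}[Random Ranking]\label{lem:rank}
For a valid family, there is a law on rankings, depending on $z\in\Z^n$ in a Borel way, under which
\[
\PP(\rho_i>k)\le1-q_k(z_{-i},z_i)\qquad\text{for all }i\in[n],\ k\in[N].
\]
\end{lemma}

\begin{proof}
Write $q_{ik}=q_k(z_{-i},z_i)$, with $q_{i0}=0$ and $q_{in}=1$. These numbers are nondecreasing in $k$, and $g_k=\frac1n\sum_iq_{ik}\le k/n$ by Lemma~\ref{lem:valid}.

Draw $I$ uniformly from $[n]$, then $J$ with $\PP(J\le k\mid I=i)=q_{ik}$, and then $U$ uniformly from $(g_{J-1},g_J]$. Since $\PP(J=k)=g_k-g_{k-1}$, the variable $U$ is uniform on $(0,1]$. Hence $R=\lceil nU\rceil$ is uniform on $[n]$, and $R\le J$.

The matrix with entries $\PP(R=r\mid I=i)$ is therefore doubly stochastic. By Birkhoff's theorem, it equals $\PP(\rho_i=r)$ for some law on rankings. Barycentric coordinates in a fixed triangulation of the Birkhoff polytope, with no new vertices, make this law Borel in $z$. Finally, $\PP(\rho_i>k)\le\PP(J>k\mid I=i)=1-q_{ik}$.
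\end{proof}

\section{Purification on every line}

Let $\Theta$ be a standard Borel space. A \emph{line in direction $i$} of $\Theta\times\Y^n$ is obtained by varying $y_i$ and fixing everything else. It carries the measure $\mu$.

\begin{lemma}[Halving]\label{lem:half}
Let $\Y=\{0,1\}^{\mathbb{N}}$ with the fair-coin measure. Every Borel set $E\subseteq\Theta\times\Y^n$ can be split into two Borel sets that have equal measure on every line.
\end{lemma}

\begin{proof}
We use induction on $n$, for all $\Theta$ at once. For $n=0$ there are no lines. For $n\geq1$, it suffices to partition $E$ into countably many Borel sets, each of which can be halved.

Let $H_b$ be the group of $2^n$ maps that flip the $b$th bit in some subset of the coordinates $y_1,\dots,y_n$. Starting from $R_0=E$, put
\[
U_b=\bigcap_{h\in H_b}hR_{b-1},\qquad R_b=R_{b-1}\setminus U_b\qquad(b=1,2,\dots).
\]
Split $U_b$ by the parity of the sum of the $b$th bits of $y_1,\dots,y_n$. On a line in direction $i$, flipping the $b$th bit of $y_i$ preserves the measure, preserves $U_b$, and changes the parity. So $U_b$ is halved on every line.

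It remains to halve $R=\bigcap_bR_b$. This set contains no complete orbit of any $H_b$. Fix a parameter in $\Theta$, and let $R'\subseteq\Y^n$ be the corresponding section of $R$. Approximating $R'$ by sets that depend on finitely many bits gives
\[
\max_{h\in H_b}\mu^n(R'\triangle hR')\to0\qquad(b\to\infty).
\]
Since $\bigcap_{h\in H_b}hR'$ is empty, $\mu^n(R')=0$.

Now put $F_0=R$. Let $F_j$ consist of the points of $F_{j-1}$ whose line in direction $j$ meets $F_{j-1}$ in positive measure. These sets are Borel. By Fubini's theorem and induction on $j$, if we start at a point of $F_j$ and vary its first $j$ label coordinates, we meet $R$ in positive $\mu^j$-measure. Every section $R'$ is null, so $F_n$ is empty.

Thus $R$ is the disjoint union of the sets $F_{j-1}\setminus F_j$ for $j\in[n]$. The $j$th set is null on every line in direction $j$, so any split halves it on those lines. To halve it in the other directions, treat $y_j$ as part of the parameter and apply the induction hypothesis.
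\end{proof}

\begin{lemma}[Purification]\label{lem:pure}
Let $\mu$ be atomless and $\sigma$-finite, and let $\mathcal{A}$ be a finite set. Let $p$ be a Borel map from $\Theta\times\Y^n$ to probability vectors on $\mathcal{A}$. There is a Borel map $f:\Theta\times\Y^n\to\mathcal{A}$, with values in the support of $p$ at every point, such that on every line
\[
\mu\{f=a\}=\int p_a\,d\mu\qquad\text{for all }a\in\mathcal{A}.
\]
\end{lemma}

\begin{proof}
We may assume $\mu\ne0$. Partition $\Y$ into countably many Borel pieces of finite positive measure. After normalization, each piece is Borel isomorphic to the fair-coin space by a measure-preserving map \citep[Theorem 17.41]{kechris}. We can treat each product of pieces separately and then sum along lines. So assume that $\Y$ is the fair-coin space.

We define an update of $p$. Where $p$ is a vertex of the simplex, leave it unchanged and set $\delta=0$. Elsewhere, let $a$ and $b$ index its largest and second largest coordinates, breaking ties in a fixed order. Let $\delta$ be the largest integer power of $2$ that is at most $p_b$, and let $j=\lfloor(p_a-p_b)/\delta\rfloor$.

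The values of $(a,b,\delta,j)$ define countably many Borel cells. Halve each cell by Lemma~\ref{lem:half}, give its two halves the signs $\xi=\pm1$, and set
\[
p'=p+\xi\delta(e_a-e_b),
\]
where $e_a$ and $e_b$ are standard basis vectors. Then $p'$ is a probability vector, its support is contained in that of $p$, and it has the same integral as $p$ on every line. Since $|p_a-p_b-(j+\frac12)\delta|\le\delta/2$,
\[
\|p'\|_2^2-\|p\|_2^2=2\xi\delta(p_a-p_b)+2\delta^2\ge\xi(2j+1)\delta^2+\delta^2.
\]
The term $\xi(2j+1)\delta^2$ is bounded, and it integrates to zero over each cell on each line. So on every line, $\int\|p\|_2^2\,d\mu$ increases by at least $\int\delta^2\,d\mu$.

Iterate the update to obtain $p^{(r)}$ and $\delta_r$ for $r\geq0$. Since $\|p^{(r)}\|_2^2\le1$, we have $\sum_r\int\delta_r^2\,d\mu\le1$ on every line. Hence $\delta_r\to0$ at almost every point of every line. At such a point, the second largest coordinate of $p^{(r)}$ is at most $2\delta_r$ and the steps tend to zero, so $p^{(r)}$ converges to a vertex.

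Let $f$ be the index of the limiting vertex where there is one. Elsewhere let $f$ be the first element in the support of $p$. This map is Borel and takes values in the support of $p$. Dominated convergence on each line gives the identity.
\end{proof}

\section{Proof of the main theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a Borel linear order on $\Z$, and call $z$ \emph{sorted} if $z_1\le\dots\le z_n$. Let $\mathcal{A}$ consist of all rankings and one extra symbol. For sorted $z$, let $p(z)$ be the law from Lemma~\ref{lem:rank}. For other $z$, let $p(z)$ be the point mass at the extra symbol. Apply Lemma~\ref{lem:pure} with $\Theta=\X^n$. The resulting $f(z)$ is a ranking exactly when $z$ is sorted.

Define the score as follows. If $(x,y)$ occurs in $D$, put $t(D,(x,y))=0$. Otherwise, sort $D$ together with $(x,y)$ into a tuple $z$, let $i$ be the position of $(x,y)$, and put
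\[
t(D,(x,y))=n+1-f(z)_i.
\]
This score is Borel and does not depend on the order of $D$.

All $n$ scores in \eqref{eq:conformal} come from the same sorted tuple $z$. Repeated entries receive $0$, and the other entries receive distinct positive scores ordered by $f(z)$. So if $(x,y)$ does not occur in $D$, at most $f(z)_i$ scores are at least its own. For such $y$,
\begin{equation}\label{eq:implies}
y\in C^t_k(D,x)\quad\Longrightarrow\quad f(z)_i>k.
\end{equation}

Fix $(D,x)$, with $D$ sorted. Let $z^i(y)$ be the tuple obtained by inserting $(x,y)$ into $D$ at position $i$. As $y$ varies, it traces a line in direction $i$. Let $I_i=\{y:z^i(y)\text{ is sorted}\}$. The sets $I_1,\dots,I_n$ partition $\Y$, apart from the finitely many $y$ for which $(x,y)$ occurs in $D$. Those labels form a null set. By \eqref{eq:implies}, Lemma~\ref{lem:pure}, and Lemma~\ref{lem:rank},
\begin{align*}
\mu\big(C^t_k(D,x)\cap I_i\big)
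&\le\mu\big\{y\in I_i:f(z^i(y))_i>k\big\}\\
&=\int_{I_i}\PP_{\rho\sim p(z^i(y))}(\rho_i>k)\,d\mu(y)\\
&\le\int_{I_i}\big(1-q_k(D,(x,y))\big)\,d\mu(y).
\end{align*}
Summing over $i$ proves the theorem.
\end{proof}

\section{Discrete labels}\label{app:finite}

We use the symmetric Lov\'asz local lemma. If each of finitely many events has probability at most $\pi$ and is independent of the family of all but $\Delta$ of the others, and if $e\pi(\Delta+1)\le1$, then with positive probability none occurs.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
On tuples with a repeated input, let all scores be zero, and in (d) use the first possible output in a fixed enumeration. Otherwise sort the tuple by its inputs and fix them. We make a choice for all label vectors $y\in\Y^n$ at once. For finite $\Y$ there are finitely many choices, and taking the first that meets our requirements is Borel in the inputs.

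Let $y^{i,a}$ be $y$ with its $i$th entry replaced by $a$. Let $z$ be the data tuple with labels $y$, and put $\bar b_i(y)=\PP(\rho_i>k)$ under the law of Lemma~\ref{lem:rank}. Then
\begin{equation}\label{eq:flow}
\sum_{i}\bar b_i(y)=n-k,\qquad \sum_{a\in\Y}\bar b_i(y^{i,a})\le m_k(z_{-i},x_i).
\end{equation}
Suppose $b_i(y)\in\{0,1\}$ and $\sum_ib_i(y)=n-k$. The scores $s_i=1-b_i(y)$ then give $y_i\in C^t_k(z_{-i},x_i)$ exactly when $b_i(y)=1$. The total size of these $n$ sets is
\[
W_b(y)=n-k+\sum_i\sum_{a\ne y_i}b_i(y^{i,a}).
\]
Put $M_k(y)=\sum_im_k(z_{-i},x_i)$, so that $W_{\bar b}\le M_k$. Under a regular distribution, exchangeability gives $\E|C^t_k|=\E W_b/n$ and $\E|\Ch_k|=\E M_k/n$.

\emph{(a)} Consider \eqref{eq:flow} with variables in $[0,1]$ and with the upper bounds rounded up. Each variable occurs in one constraint for its label vector and one for its line. For finite $\Y$, this is a feasible bipartite flow problem with integer capacities, so it has an integer solution.

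For countable $\Y$, apply this on $\Y_0^n$ for each finite $\Y_0\subseteq\Y$, omitting infinite bounds. Compactness of a countable product of copies of $\{0,1\}$ gives a solution on $\Y^n$. Take the lexicographically first solution. It is Borel in the inputs, because a finite partial assignment extends to a solution if and only if it extends on every finite box containing it.

\emph{(b)} Start from $b=\bar b$. Call a variable \emph{floating} if it lies in $(0,1)$. Call $W_b(y)$ \emph{active} if it contains more than $2(K-1)$ floating variables.

Suppose $F>0$ variables are floating. An equation $\sum_ib_i(y)=n-k$ that contains a floating variable contains at least two, so there are at most $F/2$ such equations. Each variable occurs in $K-1$ of the sums $W_b(y)$, so fewer than $F/2$ sums are active. Hence some nonzero change of the floating variables preserves all these equations and all active sums. Move in that direction until another variable reaches $0$ or $1$, and repeat.

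Once a sum is inactive, it changes by at most $2(K-1)$ in total. The final integer solution therefore satisfies $W_b\le M_k+2(K-1)$ everywhere.

\emph{(c)} Draw the rankings $\rho(y)$ of Lemma~\ref{lem:rank} independently over $y$, and use the scores $n+1-\rho_i(y)$. At level $k/n$, this gives $b_i(y)=\mathbf{1}\{\rho_i(y)>k\}$. The indicators in $W_b(y)$ belong to different label vectors, so they are independent. The mean and the variance of $W_b(y)$ are at most $M_k(y)$, and Bernstein's inequality gives
\[
\PP\Big(W_b(y)>M_k(y)+\sqrt{2\lambda M_k(y)}+\lambda\Big)\le e^{-\lambda}.
\]
The event that this happens at $y$ for some $k$ has probability at most $ne^{-\lambda}$. It is independent of all the events at Hamming distance at least $3$ from $y$, and a Hamming ball of radius $2$ has at most $(nK)^2$ points. Since $e\cdot ne^{-\lambda}(nK)^2=1$, the local lemma gives rankings that avoid all these events. Take expectations over the data and apply Jensen's inequality.

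\emph{(d)} For each pair $(i,y_{-i})$, independently draw one output of $\Ch_k$, with a random order and seed. For a fixed $y$, the $n$ miss indicators are independent, and their total mean is at most $k$. By Hoeffding's inequality, their sum exceeds $k+\sqrt{(n/2)\log(enK)}$ with probability at most $1/(enK)$. This event shares a draw with at most $n(K-1)$ of the other events. The local lemma gives outputs for which none occurs.
\end{proof}

\section{Convex sets}\label{app:convex}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:convex}(a)]
By Carath\'eodory's theorem, each $y\in C(D,x)$ is a convex combination of $d+1$ points with miss probability at most $\theta$. Since $\Ch$ is convex, a union bound gives $1-q(D,(x,y))\ge1-(d+1)\theta=1/L$. Integrating over $C(D,x)$ proves \eqref{eq:budget}.

If $y_i\notin C(z_{-i},x_i)$, then $q(z_{-i},z_i)>\theta$. By Lemma~\ref{lem:valid}, this holds for fewer than $k/\theta$ indices $i$, and so for at most $\beta n$ of them. The same lemma shows that $C$ is valid at level $\beta$.
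\end{proof}

\subsection{A Ramsey lemma}

Fix integers $k\ge2$, $M\ge n$, and $A\ge d+1$, and a number $\theta'\in(0,1]$. We consider finite sets of vertices divided into \emph{parts}. There is an input part $V_j$ for each $j\in[M]$, and a label part $V_{j,a}$ for each $j\in[M]$ and $a\in[A]$.

\begin{itemize}
\item A \emph{data point} with index $j$ and cluster $a$ is a pair in $V_j\times V_{j,a}$.
\item A \emph{query} consists of $N$ data points with distinct indices, together with an input vertex of a further index. It is determined by its $2N+1$ vertices, which lie in distinct parts.
\item A \emph{bag} consists of $n$ data points with distinct indices. It has $n$ queries, each obtained by deleting one label vertex. Any two of them together cover the bag.
\item A \emph{list} is a subset of $[A]$ of size $1$ or $d+1$. In the second case it is \emph{full}.
\end{itemize}

A \emph{system} is such a vertex set with lists assigned to some of its queries. The \emph{type} of a listed query is its set of parts together with its list. A \emph{copy} of one system in another is an injection that preserves parts and sends each listed query to a query with the same list.

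In a bag, consider the query obtained by deleting a label of cluster $a$. Its \emph{cost} is $0$ if it has no list or has the list $\{a\}$. Its cost is $\theta'$ if it has a full list containing $a$, and $1$ otherwise. A system is \emph{safe} if the costs in every bag sum to at most $k$.

\begin{lemma}\label{lem:ramsey}
For every safe system $G_0$ and every finite set of colors, there is a safe system $G$ with the following property. For every coloring of the listed queries of $G$, there is a copy of $G_0$ on which the color of a listed query depends only on its type.
\end{lemma}

We use the theorem of \citet{hj}. For a finite alphabet $E$ and a finite set of colors, there is $h$ such that every coloring of $E^h$ has a monochromatic combinatorial line. Such a line is specified by a nonempty set $W\subseteq[h]$ and fixed letters outside $W$. Its words are obtained by writing one common letter in all positions of $W$.

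\begin{proof}
It suffices to treat one type. Given a safe system $G$ and a type $\tau$ occurring in it, we build a safe system $G'$ in which every coloring admits a copy of $G$ whose queries of type $\tau$ have one color. Apply this successively to all types occurring in $G_0$, and then select nested copies in the reverse order.

\emph{Construction.} Call the $2N+1$ parts of $\tau$ the \emph{base parts}. Let $E$ be the set of queries of type $\tau$, and take $h$ from the Hales--Jewett theorem. In $G'$, replace each base part by its $h$th Cartesian power. A query on the new base parts is then a word of $h$ queries on the old base parts.

For each combinatorial line $\ell$ in $E^h$, with moving set $W$, define a map $f_\ell$ on the vertices of $G$. If $v$ lies in a base part, $f_\ell(v)$ has the entry $v$ in every position of $W$. In each other position, its entry is the vertex of the fixed letter that lies in the same part as $v$. If $v$ lies outside the base parts, $f_\ell(v)=(v,\ell)$ is a new vertex of the corresponding part of $G'$. Each $f_\ell$ is injective and preserves parts. For every listed query $Q$ of $G$, give $f_\ell(Q)$ the list of $Q$.

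\emph{Consistency.} We claim that if $f_\ell(Q)=f_{\ell'}(Q')$ and $Q'$ is listed, then $Q$ is listed and has the same list. If $Q$ has a vertex outside the base parts, then $\ell=\ell'$ and $Q=Q'$. Otherwise, compare the two words. If the moving sets intersect, then $Q=Q'$. If they are disjoint, each of $Q$ and $Q'$ equals a fixed letter of the other line, so both have type $\tau$. This proves the claim. Thus the lists are well defined, and every bag of $G$ has the same costs as its image under $f_\ell$.

\emph{Safety.} A bag of $G'$ with at most two listed queries has total cost at most $2\le k$. Suppose it has at least three. Its $2N+2$ vertices lie in distinct parts, so one of them, say $(v,\ell)$, lies outside the base parts. At most one query of the bag omits this vertex. Hence two listed queries contain it, and both are images under $f_\ell$. They cover the bag, so the bag is the image of a bag of $G$. Its total cost is at most $k$.

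\emph{Coloring.} Every word of $E^h$ is a listed query of $G'$. Given a coloring, choose a monochromatic line $\ell$. Then $f_\ell$ is the required copy.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:convex}(b) and (c)]
We may assume $\varepsilon<1$.

\emph{Step 1: parameters.}
We choose an integer $r\geq1$ and a number $\eta\in[0,1)$ such that $\theta'=(1-\eta)/(d+1)$ satisfies $r\theta'\le k$. For (b), let $r=\beta n$. Since $r\theta<k$, any $\eta<1/L$ close enough to $1/L$ will do. For (c), let $r=\min\{n,(d+1)k\}$ and $\eta=0$.

Fix $A\ge3d/\varepsilon$ points in the interior of the cube, any $d+1$ of which are affinely independent. For a full list $\Lambda$, let $v_\Lambda>0$ be the volume of the simplex they span, and put $v_0=\frac12\min_\Lambda v_\Lambda$. Let $B_1,\dots,B_A$ be disjoint closed balls of radius $\delta$ around these points, contained in the cube. For $\Lambda\subseteq[A]$, put $H(\Lambda)=\conv\bigcup_{a\in\Lambda}B_a$. As $\delta\to0$:
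\begin{itemize}
\item $w(\delta):=\max_{|\Lambda|\le d}\mu(H(\Lambda))\to0$;
\item for full $\Lambda$, we have $\mu(H(\Lambda))\to v_\Lambda$;
\item for full $\Lambda$, every convex set meeting all balls of $\Lambda$ has volume at least $v_\Lambda-o(1)$.
\end{itemize}
The last fact holds because such a set contains a simplex with one vertex in each ball.

Since $L\eta<1$, we can choose $\delta$ so that every convex set meeting all balls of a full list $\Lambda$ has volume greater than
\begin{equation}\label{eq:large}
\max\Big\{v_0,\ L\big(\eta\,\mu(H(\Lambda))+w(\delta)\big)\Big\}.
\end{equation}
We also take $\delta$ small enough and $M$ large enough that
\begin{equation}\label{eq:small}
\frac{n^2}{M}\le\frac{\varepsilon}{3},\qquad \frac{L}{v_0}\Big(w(\delta)+\frac{n^2}{M}\Big)\le\frac{\varepsilon}{3}.
\end{equation}

\emph{Step 2: the system.}
Consider the pairs $(J,j)$ with $J\subseteq[M]$, $|J|=n$, and $j\in J$. A \emph{scenario} consists of a vector $\gamma\in[A]^M$ and, for every pair, a list $\Lambda(J,j)$ containing $\gamma_j$. For each $J$, at most $r$ of these lists may be full.

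For each scenario, take $M$ data points on new vertices, the $j$th having index $j$ and cluster $\gamma_j$. Give the list $\Lambda(J,j)$ to the query obtained from the points indexed by $J$ by deleting the label of $j$. Let $G_0$ be the disjoint union over all scenarios.

A bag with at least two listed queries lies within one scenario and has total cost at most $r\theta'\le k$. Any other bag has total cost at most $1$. So $G_0$ is safe. Let $G$ be given by Lemma~\ref{lem:ramsey}, with the subsets of $[A]$ as colors. Let $\X$ be the set of input vertices of $G$. Identify its label vertices with distinct points of the cube, placing $V_{j,a}$ inside $B_a$.

\emph{Step 3: the stochastic predictor.}
If $(D,x)$ is not a listed query, return the whole cube. If it has a list $\Lambda$ of size one, return $H(\Lambda)$. If it has a full list $\Lambda$, return $H(\Lambda)$ with probability $\eta$, and otherwise return $H(\Lambda\setminus\{a\})$ for a uniformly random $a\in\Lambda$. When $\eta=0$, the seed is uniform on $d+1$ values.

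Take any $z\in\Z^n$. The miss probability $q(z_{-i},z_i)$ is zero unless $(z_{-i},x_i)$ is a listed query. If at most one index gives a listed query, the miss probabilities sum to at most $1$. If at least two do, then $z$ is a bag, and each miss probability is at most the corresponding cost. Since $G$ is safe, Lemma~\ref{lem:valid} shows that $\Ch$ is valid at level $k/n$.

\emph{Step 4: a bad scenario for $C$.}
Let $C$ be a deterministic convex predictor. Color each listed query $(D,x)$ by
\[
\{a\in[A]:C(D,x)\cap B_a\ne\emptyset\}.
\]
This is well defined because $C$ ignores the order of $D$. Pass to the copy of $G_0$ given by Lemma~\ref{lem:ramsey}. There the color is a function $\Gamma(J,j,\gamma_{J\setminus\{j\}},\Lambda)$ of the type. Every such type occurs in some scenario.

Fix $(J,j,\gamma_{J\setminus\{j\}})$ and abbreviate the color to $\Gamma(\Lambda)$. Call $a\in[A]$ \emph{protected} if every full list $\Lambda$ containing $a$ satisfies
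\[
a\in\Gamma(\Lambda)\qquad\text{and}\qquad\Lambda\not\subseteq\Gamma(\Lambda).
\]
At most $d$ clusters are protected. Indeed, a list of $d+1$ protected clusters would be contained in its color by the first condition, contradicting the second.

For $\gamma$ uniform on $[A]^M$, the entry $\gamma_j$ is independent of $\gamma_{J\setminus\{j\}}$, so it is protected with probability at most $d/A\le\varepsilon/3$. Fix $\gamma$ such that $\gamma_j$ is protected for at most a fraction $\varepsilon/3$ of all pairs $(J,j)$.

Call a pair $(J,j)$ \emph{selected} if $j$ is among the $r$ smallest elements of $J$ and $\gamma_j$ is not protected. At least a fraction $r/n-\varepsilon/3$ of all pairs are selected. For a selected pair, let $\Lambda(J,j)$ be a full list witnessing that $\gamma_j$ is not protected. For every other pair, let $\Lambda(J,j)=\{\gamma_j\}$. This defines a scenario.

\emph{Step 5: the distribution.}
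Draw the data i.i.d.\ uniformly from the $M$ data points of this scenario in the chosen copy. With probability at least $1-n^2/M$, the $n$ draws are distinct. In that case, the pair formed by their index set and the test index is uniformly distributed. So with probability at least $r/n-2\varepsilon/3$, this pair is selected. On this event, either $C$ misses the ball containing the true label, or $C$ meets all balls of the query's full list.

For (b), a query with a full list $\Lambda$ has $m(D,x)\le\eta\,\mu(H(\Lambda))+w(\delta)$. By \eqref{eq:large}, the second alternative would violate \eqref{eq:budget}. Hence the miscoverage is at least $\beta-\varepsilon$.

For (c), the query is listed whenever the draws are distinct, so $\E\,\mu(\Ch)\le w(\delta)+n^2/M$. Suppose that $\E\,\mu(C)\le L\,\E\,\mu(\Ch)$. The second alternative forces $\mu(C)>v_0$, which has probability at most $\varepsilon/3$ by Markov's inequality and \eqref{eq:small}. The miscoverage is then at least $r/n-\varepsilon=\min\{1,(d+1)\alpha\}-\varepsilon$.
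\end{proof}

\end{document}
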